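# Below the Wiener Bound: Optimal Deconvolution of Deterministic Signals in Quantization Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a deterministic signal from $N$ samples of its convolution with a known filter. The samples are corrupted by colored Gaussian noise and by the uniform noise of a dithered quantizer. The customary benchmark is the Mean Squared Error (MSE) of the Wiener filter that knows the signal's amplitude spectrum. We determine, up to logarithmic factors, the MSE of the best *nonlinear* estimator with the same knowledge, for every filter, signal spectrum and Gaussian noise spectrum. It is again given by the Wiener formula, at a self-consistent noise level: the variance of the uniform noise is multiplied by the fraction of degrees of freedom that the filter itself uses. An estimator that knows nothing about the signal attains this limit at all frequencies simultaneously, in near-linear time. It can therefore outperform the unrealizable Wiener filter by a power of $N$. For bounded signals, the result extends to every smooth positive noise density on an interval.

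## I. Introduction

Deconvolution amplifies noise at the frequencies where the system is weak, so its difficulty has to be understood frequency by frequency. For a deterministic input, the usual yardstick is the Wiener filter built from the true amplitude spectrum. This filter is unrealizable, and data-driven methods are judged by how closely they approach it.

The "Self-Wiener" (SW) filter of Weiss and Nadler [1], generalized in [2], approaches it by substituting its own output for the unknown signal. In Gaussian noise the yardstick is the right one. Thresholding attains it up to a factor $\log N$ [3], and nonlinear estimators that know the spectrum gain only a constant factor [4]. For other noise laws, [1] observes that each Fourier coefficient of the noise is nearly Gaussian, and confirms that the SW filter behaves no differently under uniform noise. This leaves open what the *best possible* estimator can do.

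Uniform noise is a basic case, since it is exactly the error of a subtractively dithered quantizer [5]. Its sharp edges are known to allow fast rates in several settings:

- consistent reconstruction in a known subspace [6], [7];
- linear regression [8], including regression with an unknown noise law [9];
- quantized compressed sensing of sparse or nearly sparse vectors [10]–[12];
- nonparametric boundary regression [13], [14].

Results of this kind concern the total error over a prescribed class, or a single functional over a smoothness class. They do not settle deconvolution. A bound on the total error at the system output allows all of that error to fall on the weakest frequency of the filter. Likewise, an entropy lower bound does not say at which frequencies the error must occur.

We give upper and lower bounds at *each* frequency, with no assumption of sparsity, smoothness or conditioning. They agree up to logarithmic factors, and identify the limit as a Wiener formula whose noise level solves a scalar fixed-point equation. To our knowledge, neither this formula nor the two per-frequency bounds has appeared before.

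Section II sets up the problem, and Section III states the limit. The estimator is constructed in Section IV and analyzed in Section V. Section VI works out examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. The Deconvolution Problem

For $N\ge3$, we observe
$$
y[n]=\theta[n]+w[n]+u[n],\qquad \theta=h\circledast x,\qquad n=0,\dots,N-1, \tag{1}
$$
where $\circledast$ is circular convolution, as in [1]. All signals are real. The input $x$ is deterministic and arbitrary. The noise $w$ is zero-mean, Gaussian and circularly stationary, and may vanish. The $u[n]$ are independent of $w$ and i.i.d. uniform on $[-a/2,a/2]$, with $a>0$. The filter $h$, the width $a$ and the spectrum of $w$ are known.

A quantizer with step $a$ and subtractive dither produces exactly (1). The dither is a function of $y$, so our lower bounds also apply to decoders that know it.

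### B. Formulation in the Frequency Domain

Capital letters denote unitary Discrete Fourier Transforms (DFTs), except that $H[k]$ is the frequency response. Thus $\Theta[k]=H[k]X[k]$. We assume $H[k]\ne0$ and write $S[k]=\mathbb E|W[k]|^2$. The letters $c,C$ denote positive absolute constants.

At noise level $\nu$, the best gain for the $k$-th frequency, chosen with knowledge of $|X[k]|$, has MSE
$$
\mathrm M_k(\nu)\triangleq\frac{|X[k]|^2\,\nu}{|\Theta[k]|^2+\nu},\qquad
\tfrac12\min\{|\Theta[k]|^2,\nu\}\le|H[k]|^2\,\mathrm M_k(\nu)\le\min\{|\Theta[k]|^2,\nu\}, \tag{2}
$$
with $0/0=0$. The benchmark of [1] is $\sum_k\mathrm M_k(S[k]+a^2/12)$.

We keep the oracle's side information and drop the requirement of linearity. Define
$$
\mathcal X(x)\triangleq\{x':|X'[k]|\le|X[k]|\ \ \forall k\},\qquad
\mathcal R(x)\triangleq\inf_{\widehat x}\ \sup_{x'\in\mathcal X(x)}\mathbb E_{x'}\|\widehat x-x'\|^2 .
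$$
The infimum is over all estimators, including those designed for the given amplitude spectrum.

## III. The Optimal Deconvolution MSE

Let $P[k]\triangleq|\Theta[k]|^2+S[k]$ be the power entering the quantizer at frequency $k$. Define $\tau>0$ and $d$ by
$$
\boxed{\ \tau^2=a^2\,\frac dN,\qquad d=\sum_{k=0}^{N-1}\frac{P[k]}{P[k]+\tau^2}\ } \tag{3}
$$
The sum decreases in $\tau$, so the solution is unique. If $P\equiv0$, set $\tau=d=0$. Note that $\tau\le a$, and that $\tau$ is nondecreasing in each $P[k]$.

The number $d$ is the trace of the Wiener filter for the quantizer's input at noise level $\tau^2$, that is, its number of degrees of freedom. The filter thus determines the noise level for which it is designed.

**Theorem 1.** *For every $x$, $H$, $S$ and $a$,*
$$
\frac{c}{\log N}\sum_k\mathrm M_k\big(S[k]+\tau^2\big)\ \le\ \mathcal R(x)\ \le\ C\log^3N\,\sum_k\mathrm M_k\big(S[k]+\tau^2\big).
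$$

The proof is in Section V. As $a\to0$, the formula reduces to the Gaussian benchmark. For $a>0$, the problem does not separate across frequencies: the accuracy attainable at one frequency depends, through $d$, on the content of all the others.

## IV. Self-Wiener Filtering with Re-Quantization

In this section and in the appendices, we rescale so that $a=1$.

### A. Re-Quantization

Let $b\triangleq\theta+w$ and condition on $w$. Suppose that $p$ is a prediction of $b[n]$ formed without using $u[n]$. Put
$$
q=\operatorname{round}(y[n]-p),\qquad z[n]=p+q .
$$
Call the sample a *surprise* if $q\neq0$. Let $\gamma$ be the probability of a surprise, and let $\Delta=b[n]-p$. Then
$$
\mathbb E q=\Delta,\qquad |q-\Delta|\le1,\qquad \operatorname{Var}q\le\gamma\le|\Delta| . \tag{4}
$$
Indeed, $q$ equals $\lfloor\Delta\rfloor+1$ with probability $\Delta-\lfloor\Delta\rfloor$ and equals $\lfloor\Delta\rfloor$ otherwise, and $\gamma=\min\{|\Delta|,1\}$.

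So $z[n]$ is exactly unbiased for $b[n]$, however poor the prediction, and its variance is small when the prediction is good. The unbiasedness is the classical property of dither [5]. A related unbiased correction of a pilot estimate appears in [14].

A *pass* re-quantizes every sample once. Its order and its predictions may depend on $b$, on auxiliary randomness, and on the samples already visited. Let $\mathcal V_i$ be the first $i$ indices visited, and let $Q_i$ be the number of surprises among them. This observable count certifies the noise level at all frequencies.

**Lemma 1.** *For any pass and any $\ell\ge1$, with probability at least $1-6N^2e^{-\ell}$, for all $i$ and $k$,*
$$
\Big|\frac1{\sqrt N}\sum_{n\in\mathcal V_i}(z[n]-b[n])\,e^{-\jmath2\pi nk/N}\Big|\le5\sqrt{\frac{\ell\,(Q_i+\ell)}N}. \tag{5}
$$

*Proof.* Let $\Gamma_i$ be the sum of the first $i$ conditional surprise probabilities. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

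Since $1-(1-e^{-1})\gamma\le e^{-\gamma/2}$, the process $\exp(\Gamma_i/2-Q_i)$ is a supermartingale. Hence $\Gamma_i\le2(Q_i+\ell)$ for all $i$, except with probability $e^{-\ell}$.

Fix $0<\mu\le1$, and let $\varphi[n]$ be one of $\pm\cos(2\pi nk/N)$, $\pm\sin(2\pi nk/N)$. Set $T_i=\sum_{n\in\mathcal V_i}\varphi[n](z[n]-b[n])$. By (4) and the inequality $e^t\le1+t+t^2$ for $|t|\le1$, the process $\exp(\mu T_i-\mu^2\Gamma_i)$ is a supermartingale. Hence $T_i\le\mu\Gamma_i+\ell/\mu$ for all $i$, except with probability $e^{-\ell}$.

Take a union bound over the $4N$ choices of $\varphi$ and over $\mu=\sqrt{\ell/(m+\ell)}$, $m=0,\dots,N$. Choosing $m=Q_i$ gives $T_i\le3\sqrt{\ell(Q_i+\ell)}$. Since $3\sqrt2<5$, (5) follows. ∎

### B. The Estimator

We use the SW rule of [1], whose closed form also arises in iterated ridge regression [15]:
$$
\mathcal T_\lambda(Z)\triangleq\frac Z2\Big(1+\sqrt{1-4\lambda^2/|Z|^2}\Big)\quad\text{if }|Z|>2\lambda,\qquad \mathcal T_\lambda(Z)\triangleq0\quad\text{otherwise}.
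$$
It always satisfies $|\mathcal T_\lambda(Z)-Z|\le2\lambda$. Considering the cases $|B|\le\lambda$ and $|B|>\lambda$ shows that
$$
|Z-B|\le\lambda\quad\Longrightarrow\quad|\mathcal T_\lambda(Z)-B|\le3\min\{|B|,\lambda\}. \tag{6}
$$

Fix a confidence parameter $L\ge\log N$ and put $\ell=20L$. The estimator looks for a pass with few surprises. As in the golfing scheme [16], each stage refines a prediction using fresh samples.

**Step 1 (coarse start).** Round each $y[n]$ to the grid $2e^\ell(\mathbb Z+\omega)$, where $\omega$ is uniform on $[0,1]$. Call the result $p_0$.

**Step 2 (passes).** For each power of two $s$ with $1\le s\le8N$, run a separate pass with parameters
$$
\epsilon_j=2^{-j}e^{\ell},\quad \rho_j=3600\,\frac{s\ell}N\Big(1+\frac1{\epsilon_j}\Big),\quad \lambda_j=\frac{\epsilon_j}6\sqrt{\frac Ns},\quad \kappa_j=60\sqrt s\,(1+\epsilon_j).
$$
For $j=0,1,\dots$, as long as $\rho_j<1/\ell$, perform stage $j$:

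1. Select each unvisited index independently with probability $\rho_j$. Re-quantize the selected samples with predictions $p_j[n]$.
2. Set $\widetilde b[n]=z[n]$ at indices visited in earlier stages. Set $\widetilde b[n]=p_j[n]+\bar q[n]/\rho_j$ at the selected indices, where $\bar q$ is $q$ clipped to $[-\kappa_j,\kappa_j]$. Elsewhere set $\widetilde b[n]=p_j[n]$.
3. Let $p_{j+1}$ be the inverse DFT of $\mathcal T_{\lambda_j}(\widetilde B[k])$.

At the first $j$ with $\rho_j\ge1/\ell$, re-quantize all remaining samples with $p_j$. This ends the pass.

**Step 3 (deconvolution).** Keep the pass with the fewest surprises. Let $Q$ be its count and $Z$ the DFT of its output $z$. Return
$$
\widehat X[k]\triangleq\frac{\mathcal T_{\lambda[k]}(Z[k])}{H[k]},\qquad \lambda[k]\triangleq5\sqrt{\frac{\ell(Q+\ell)}N}+\sqrt{2\ell S[k]} . \tag{7}
$$

The surprise rate $Q/N$ plays the role of $d/N$ in (3). There are $O(\log N)$ passes of $O(L)$ stages each, so the cost is $O(NL\log^2N)$ operations.

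## V. MSE Analysis

### A. Achievability and Converse

The first result bounds the error of (7) at each frequency. Its proof is in Appendix A.

**Theorem 2.** *For every $x$, every $L\ge\log N$ and every $k$,*
$$
\mathbb E\big|\widehat X[k]-X[k]\big|^2\le C\,\mathrm M_k\big(LS[k]+L^3\tau^2\big)+Ce^{-L}\,\frac{S[k]+a^2}{|H[k]|^2}.
$$

The converse, proved in Appendix B, uses a single prior for all frequencies.

**Theorem 3.** *For every $x$ there is a distribution on $\mathcal X(x)$ with the following property. If the input $x'$ is drawn from it, then every estimator satisfies, for every $k$,*
$$
\mathbb E\big|\widehat X[k]-X'[k]\big|^2\ge c\,\mathrm M_k\Big(S[k]+\frac{\tau^2}{\log N}\Big).
$$

*Proof of Theorem 1.* For $t\ge1$ we have $\mathrm M_k(t\nu)\le t\,\mathrm M_k(\nu)$. Summing Theorem 3 over $k$ therefore gives the lower bound.

For the upper bound, output zero at frequencies with $|\Theta[k]|^2\le S[k]+\tau^2$. There the error on $\mathcal X(x)$ is at most $2\mathrm M_k(S[k]+\tau^2)$. At the other frequencies use (7) with $L=\log N$. If such a frequency exists, then $d\ge1/2$, so $e^{-L}a^2\le2\tau^2$. By (2), the last term in Theorem 2 is then absorbed by the first. Finally, $\tau$ and $\mathrm M_k$ do not increase when $x$ is replaced by any $x'\in\mathcal X(x)$. ∎

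### B. Other Noise Laws

Exact uniformity is not essential. The following extension is proved in Appendix C.

**Theorem 4.** *Let $w=0$. Let the $u[n]$ have a known density $f$ that is positive and twice continuously differentiable on $[-\frac12,\frac12]$ and zero elsewhere. Define $\tau$ by (3) with $a=1$. Then Theorem 3 holds with $c$ depending on $f$. For every $B_0$, there is an estimator that satisfies Theorem 2 whenever $\max_n|\theta[n]|\le B_0$, with $C$ depending on $f$ and $B_0$.*

A single edge is not enough. Take unit exponential noise, $w=0$ and $H\equiv1$. As for uniform noise, a small shift $\Delta$ has squared Hellinger distance of order $|\Delta|$. Nevertheless, no estimator satisfies the bound of Theorem 2 with $a=1$ and $L=\log N$.

To see this, let the $\theta[n]$ be i.i.d. Bernoulli$(N^{-1/2})$. By Bernstein's inequality, with probability tending to one, $\Theta[0]\ge1/2$ and $|\Theta[k]|^2\le CN^{-1/2}\log N$ for all $k\ne0$. Then $\tau^2=O(N^{-1/4}\sqrt{\log N})$, so the bound would force $\widehat\Theta[0]-\Theta[0]\to0$ in probability. It would also force $\widehat\Theta[0]\to0$ under $\theta=0$. But the $\chi^2$ divergence between the two laws of $y$ is $(1+(e-1)/N)^N-1$, which is bounded. This is a contradiction. Hence Theorem 2 cannot be derived from the Hellinger behavior of the noise alone.

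## VI. Examples

### A. Bandlimited and Sparse Signals

Let $w=0$, and let $X$ be supported on an unknown set $\mathcal K$ of $s$ frequencies, each with $|\Theta[k]|\ge a$. Then $s/2\le d\le s$. Up to logarithmic factors, the optimal MSE is
$$
\frac sN\cdot a^2\sum_{k\in\mathcal K}|H[k]|^{-2}.
$$
The unrealizable Wiener filter has MSE of order $a^2\sum_{k\in\mathcal K}|H[k]|^{-2}$. The gain is thus $N/s$, however ill-conditioned $H$ is.

### B. Additional Gaussian Noise

Now add white Gaussian noise of standard deviation $\sigma\le a$. Equation (3) gives $\tau^2\asymp a\sigma+a^2s/N$. The gain over the Wiener filter becomes $\min\{a/\sigma,N/s\}$, up to logarithmic factors.

Colored noise can behave very differently. A Gaussian interferer confined to $m$ frequencies raises $\tau^2$ by at most $a^2m/N$, whatever its power.

### C. Power-Law Spectra

Let $a=1$ and $w=0$. Suppose $|X[k]|^2\asymp N\langle k\rangle^{-2\alpha-1}$ and $|H[k]|\asymp\langle k\rangle^{-\beta}$, where $\langle k\rangle=1+\min\{k,N-k\}$, $\alpha>0$ and $\beta\ge0$. Then $d\asymp N^{1/(\alpha+\beta+1)}$. Up to logarithmic factors, the MSE per sample is
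$$
N^{-\frac{2\alpha}{\alpha+\beta+1}}\quad\text{for the estimator (7)},\qquad N^{-\frac{2\alpha}{2\alpha+2\beta+1}}\quad\text{for the unrealizable Wiener filter}.
$$
For $\beta=0$, the first exponent is the one familiar from boundary regression [13].

## VII. Conclusion

In quantization noise, the unrealizable Wiener filter is not the limit of deconvolution. Up to logarithmic factors, the limit is the Wiener formula at the self-consistent noise level (3), and it can be attained without knowledge of the signal.

Two gaps remain. The bounds in Theorem 1 differ by a factor $\log^4N$. Also, the constants in Step 2 were chosen to simplify the proof and are too conservative for short records. Lemma 1 holds for any pass, so other prediction rules can be added to Step 2 without affecting the validity of the threshold in (7).

## Appendix A: Proof of Theorem 2

**Reduction.** Let $p_0'$ be the rounding of $b$ to the grid of Step 1. It differs from $p_0$ only if a cell boundary separates $b[n]$ from $y[n]$ for some $n$. This has probability at most $Ne^{-\ell}$. We may therefore analyze the passes started from $p_0'$, which is independent of $u$ and satisfies $\max_n|b[n]-p_0'[n]|\le\epsilon_0$.

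Except with probability $2Ne^{-\ell}$, we have $|W[k]|^2\le2\ell S[k]$ for all $k$. Fix such a $w$. Then $|B[k]|^2\le4\ell P[k]$.

Let $s$ be the smallest power of two with $s\ge\max\{4d,1\}$, so that $s\le8d+1$. If $\lambda^2\ge\ell s/N$, then $\lambda^2\ge4\ell\tau^2$, and hence
$$
\sum_k\min\{|B[k]|^2,\lambda^2\}\le\lambda^2\sum_k\min\{P[k]/\tau^2,1\}\le2d\lambda^2\le s\lambda^2 . \tag{8}
$$
If $P\equiv0$, then $B\equiv0$ and the final bound is trivial. We show that the pass with this $s$ has few surprises.

**Induction over stages.** Stage $j$ is performed only if $\epsilon_j>3600s\ell^2/N$. Hence there are at most $2\ell$ stages, and in each of them
$$
\lambda_j/2>300\,\ell^2\sqrt{s/N}. \tag{9}
$$
We claim that, outside the exceptional events listed below, $\|b-p_j\|^2\le N\epsilon_j^2$ for every $j$, and each stage has at most $14401s\ell$ surprises. Assume this up to the start of stage $j$. Condition on the past and write $\Delta=b-p_j$. The selections and noises at the unvisited indices are then independent.

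*Surprises in stage $j$.* Their number is a sum of independent Bernoulli variables. By (4), its mean is at most
$$
\rho_jN\min\{\epsilon_j,1\}\le7200s\ell .
$$
By Chernoff's bound, such a sum exceeds twice its mean plus $\ell$ with probability at most $e^{-\ell}$. This gives the claimed count.

*Error from earlier stages.* The number $Q_i$ of earlier surprises satisfies $Q_i+\ell\le30000s\ell^2$. On the event (5), the indices visited earlier contribute at most $867\sqrt{s\ell^3/N}$ to each $|\widetilde B[k]-B[k]|$. By (9) and $\ell\ge20$, this is at most $\lambda_j/2$.

*Error from the other indices.* Put
$$
V=\frac{\epsilon_j^2+\epsilon_j}{\rho_j}=\frac{N\epsilon_j^2}{3600s\ell},\qquad\text{so that}\qquad\frac{\kappa_j}{\rho_j\sqrt N}=\sqrt{V/\ell}.
$$
By (4), $\sum_n\mathbb Eq[n]^2\le\sum_n(\Delta[n]^2+|\Delta[n]|)\le N\rho_jV$, where the sums run over the indices unvisited before stage $j$.

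Let $\chi[n]$ be the selection indicator, and let $\varphi$ be as in Lemma 1. The variables $\varphi[n]\chi[n]\bar q[n]/(\rho_j\sqrt N)$ are independent and bounded by $\sqrt{V/\ell}$. Their second moments sum to at most $V$. Apply Chernoff's bound with exponent $\sqrt{\ell/V}$, using $e^t\le1+t+t^2$. Except with probability $e^{-\ell}$, their sum exceeds its mean by at most $2\sqrt{V\ell}$.

Since $|q-\bar q|\le q^2/\kappa_j$, that mean differs from $N^{-1/2}\sum_n\varphi[n]\Delta[n]$ by at most $\sqrt N\rho_jV/\kappa_j=\sqrt{V\ell}$. Thus, except with probability $4Ne^{-\ell}$, these indices contribute at most $5\sqrt{V\ell}=\lambda_j/2$ to each $|\widetilde B[k]-B[k]|$.

Together, the two contributions give $|\widetilde B[k]-B[k]|\le\lambda_j$ for all $k$. By (6), (8) and (9),
$$
\|b-p_{j+1}\|^2\le9s\lambda_j^2=N\epsilon_{j+1}^2 ,
$$
which completes the induction.

**End of the pass.** When $\rho_j\ge1/\ell$, the remaining samples have expected surprise count at most
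$$
N\min\{\epsilon_j,1\}\le\frac{2N}{1+1/\epsilon_j}\le7200s\ell^2 .
$$
One more Chernoff bound shows that the whole pass has at most $Cs\ell^2$ surprises. The pass kept in Step 3 has no more, so $Q+\ell\le C(d+1)L^2$.

**The final estimate.** Apply Lemma 1 to every pass. All the exceptional events together have probability at most $Ce^{-10L}$, since $N\le e^L$ and $\ell=20L$. Outside them,
$$
|Z[k]-\Theta[k]|\le|Z[k]-B[k]|+|W[k]|\le\lambda[k],
$$
and (6) gives
$$
|H[k]|^2\,|\widehat X[k]-X[k]|^2\le C\min\big\{|\Theta[k]|^2,\ LS[k]+L^3(\tau^2+1/N)\big\}.
$$
The term $1/N$ can be dropped. If $d\ge1/2$, then $1/N\le2\tau^2$. If $d<1/2$, then (3) gives $|\Theta[k]|^2\le\tau^2$ for every $k$. By (2), we obtain the first term of the theorem.

On the exceptional events, we still have $|z[n]-b[n]|\le1$ and $Q\le N$. Therefore
$$
|H[k]|^2\,|\widehat X[k]-X[k]|^2\le C\big(|W[k]|^2+N+L^2+LS[k]\big).
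$$
By Cauchy–Schwarz, these events contribute at most $Ce^{-L}(S[k]+1)/|H[k]|^2$ to the MSE. ∎

## Appendix B: Proof of Theorem 3

Uniform noise has infinite Fisher information, so the usual van Trees inequality gives nothing. Lemma 2 replaces it by a comparison with Gaussian noise of random variances. The argument is a weighted Cramér–Rao bound in the spirit of [17], with the weight taken from a barrier function. The matrix inequality in its proof is the one behind strong self-concordance [18].

Let $\varrho(t)=(\frac14-t^2)^{-2}$ and $R=\operatorname{diag}(1/\varrho(u[n]))$.

**Lemma 2.** *Let $y=A\phi+u$, where $A$ has full row rank and $\phi$ is independent of $u$. Suppose that the coordinates of $\phi$ are independent, each either Gaussian or with density $t_0^{-1}\cos^2(\pi t/2t_0)$ on some $[-t_0,t_0]$. Let $J$ be the diagonal matrix of their Fisher informations, and put $\Sigma=(J+A^{\mathsf T}R^{-1}A)^{-1}$. Then every estimator satisfies*
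$$
\mathbb E(\widehat\phi_i-\phi_i)^2\ge\tfrac14\,\mathbb E\Sigma_{ii}.
$$

*Proof.* Let $g(u)$ be the $i$-th column of $\Sigma$, and let $G=Ag$. With $K=AJ^{-1}A^{\mathsf T}\succ0$,
$$
\Sigma=J^{-1}-J^{-1}A^{\mathsf T}(K+R)^{-1}AJ^{-1},\qquad A\Sigma=R(K+R)^{-1}AJ^{-1}.
$$
So $g$ and $G$ are smooth on the closed cube $[-\frac12,\frac12]^N$, and $G_n=0$ on the faces $u[n]=\pm\frac12$.

Let $\mathsf p$ be the density of $\phi$, and put $\mathcal D=g\cdot\nabla\log\mathsf p(\phi)-\operatorname{div}G(u)$. Moving $(\phi,u)$ along the vector field $(g,-G)$ leaves $y$ unchanged. Integration by parts has no boundary terms, and gives
$$
\mathbb E\big[(\widehat\phi_i(y)-\phi_i)\,\mathcal D\big]=\mathbb E\Sigma_{ii}. \tag{10}
$$
This holds for smooth compactly supported $\widehat\phi_i$, and by density for all square-integrable ones. By independence,
$$
\mathbb E\mathcal D^2=\mathbb E\,g^{\mathsf T}Jg+\mathbb E(\operatorname{div}G)^2 .
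$$

The field $G\operatorname{div}G-(G\cdot\nabla)G$ has zero normal component on every face. Indeed, on the faces $u[n]=\pm\frac12$, both $G_n$ and its tangential derivatives vanish. The divergence theorem therefore gives
$$
\mathbb E(\operatorname{div}G)^2=\mathbb E\sum_{m,n}\partial_nG_m\,\partial_mG_n . \tag{11}
$$

Inside the cube, differentiating $\Sigma$ yields $\partial_nG_m=-\varrho'(u[n])\,(A\Sigma A^{\mathsf T})_{mn}G_n$. Put
$$
\Pi=R^{-1/2}A\Sigma A^{\mathsf T}R^{-1/2},\qquad t_n=G_n\,\varrho'(u[n])/\varrho(u[n]).
$$
The sum in (11) equals $\sum_{m,n}\Pi_{mn}^2t_mt_n$. Since $0\preceq\Pi\preceq I$, each row sum of $(\Pi_{mn}^2)$ is at most one. Since also $|\varrho'|\le2\varrho^{3/2}$,
$$
\sum_{m,n}\Pi_{mn}^2t_mt_n\le\sum_nt_n^2\le4\,G^{\mathsf T}R^{-1}G .
$$
Hence $\mathbb E\mathcal D^2\le4\,\mathbb E\,g^{\mathsf T}\Sigma^{-1}g=4\,\mathbb E\Sigma_{ii}$. Cauchy–Schwarz in (10) finishes the proof. ∎

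A few of the variances in $R$ are very small. The next lemma shows that the corresponding samples reveal little about any one frequency when many other frequencies are unknown.

**Lemma 3.** *Let $K$ be an $N\times N$ symmetric matrix with $0\preceq K\preceq I$ and all diagonal entries equal to $s/N$, where $s\ge2$. Let $e$ be a unit vector with $e[n]^2\le2/N$. Let $n_1,\dots,n_N$ be a uniformly random ordering of the indices. Let $R_0$ be diagonal, with entry $r_j^2=(j/8N)^2$ at position $n_j$. Then, with $c_0=2^{-8}$,*
$$
\mathbb E\,e^{\mathsf T}\Big(\frac{c_0s}NK+R_0\Big)^{-1}e\le C\,\frac Ns\,(1+\log s).
$$

*Proof.* We reveal the indices one at a time, while increasing the coefficient of $K$. Let $m=\lfloor s/2\rfloor\le N/2$, $I_j=\{n_1,\dots,n_j\}$ and $\nu_j=c_0j/N$. With subscripts denoting restriction, define
$$
F_j(\nu)=e_{I_j}^{\mathsf T}\big[(\nu K+R_0)_{I_jI_j}\big]^{-1}e_{I_j},\qquad F_0=0 .
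$$

Fix $j\le m$, condition on $n_1,\dots,n_{j-1}$, and write $I=I_{j-1}$. Let $\alpha=[(\nu_jK+R_0)_{II}]^{-1}e_I$, extended by zeros. Put $\mathcal E=\alpha^{\mathsf T}K\alpha$ and $\varphi=\nu_jK\alpha$. Since $K^2\preceq K$, we have $\|\varphi\|^2\le\nu_j^2\mathcal E$. The function $F_{j-1}$ is convex and $F_{j-1}'(\nu_j)=-\mathcal E$, so
$$
F_{j-1}(\nu_j)\le F_{j-1}(\nu_{j-1})-c_0\mathcal E/N. \tag{12}
$$

By the Schur complement formula,
$$
F_j(\nu_j)-F_{j-1}(\nu_j)=\frac{(e[n_j]-\varphi[n_j])^2}{v[n_j]+r_j^2}, \tag{13}
$$
where $v$ is the diagonal of $\nu_jK-E$, and $E=\nu_j^2K_{\cdot I}[(\nu_jK+R_0)_{II}]^{-1}K_{I\cdot}$.

The matrix $E$ has rank less than $j$ and satisfies $0\preceq E\preceq\nu_jK\preceq\nu_jI$. Thus $v\ge0$ and $\operatorname{tr}E\le j\nu_j$. It follows that $v[n]\ge\nu_js/(2N)$ for all but at most $2jN/s$ indices.

The index $n_j$ is uniform on at least $N/2$ positions. So the conditional mean of (13) is at most
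$$
\frac4N\sum_n\frac{e[n]^2+\varphi[n]^2}{v[n]+r_j^2}
\le\frac4N\left[\frac{2N}{\nu_js}+\frac{4j}{s\,r_j^2}+\frac{\nu_j^2\mathcal E}{r_j^2}\right]
=\frac{3072\,N}{js}+\frac{c_0\mathcal E}N .
$$
The last term is cancelled by (12). Summing over $j$ gives
$$
\mathbb EF_m(\nu_m)\le3072\,\frac Ns\,(1+\log m). \tag{14}
$$

For the remaining indices, use the identity
$$
e^{\mathsf T}(\nu K+R_0)^{-1}e=\min_\alpha\Big\{\nu\,\alpha^{\mathsf T}K\alpha+\sum_{j=1}^N\frac{(e-\nu K\alpha)[n_j]^2}{r_j^2}\Big\}.
$$
Take $\nu=\nu_m$ and $\alpha=[(\nu_mK+R_0)_{I_mI_m}]^{-1}e_{I_m}$, extended by zeros. The first term and the terms with $j\le m$ add up to $F_m(\nu_m)$. Moreover, $\|e-\nu_mK\alpha\|^2\le2+2\nu_mF_m(\nu_m)$. Given $n_1,\dots,n_m$, the terms with $j>m$ therefore have total mean at most
$$
\frac2N\big(2+2\nu_mF_m(\nu_m)\big)\frac{64N^2}m=\frac{256N}m+F_m(\nu_m).
$$
Since $m\ge s/4$ and $\nu_m\le c_0s/N$, the lemma follows from (14). ∎

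**The prior.** Let $e_0,\dots,e_{N-1}$ be the real orthonormal Fourier basis. The vectors $e_k$ and $e_{N-k}$ are the cosine and sine at the same frequency, and $e_k[n]^2\le2/N$.

Let $h\circledast x'=\sum_k\xi_ke_k$, where the $\xi_k$ are independent and have the $\cos^2$ density with $t_0=|\Theta[k]|$. If $\Theta[k]=0$, set $\xi_k=0$ and omit this coordinate. The Fisher information of $\xi_k$ is $\pi^2/|\Theta[k]|^2$.

We have $|H[k]X'[k]|^2=(\xi_k^2+\xi_{N-k}^2)/2$, with indices modulo $N$, so $x'\in\mathcal X(x)$. Estimation errors satisfy the same identity. By (2), it suffices to prove, whenever $\Theta[k]\neq0$, that
$$
\mathbb E(\widehat\xi_k-\xi_k)^2\ge c\min\{|\Theta[k]|^2,\ S[k]+\tau^2/\log N\}. \tag{15}
$$

Add to $w$ independent white Gaussian noise of variance $\eta>0$. We prove (15) uniformly in $\eta$, keeping the original $S$ and $\tau$. This suffices, because $\widehat\xi_k$ may be taken bounded and the law of $(\xi,y)$ converges in total variation as $\eta\to0$.

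**Applying the lemmas.** Apply Lemma 2 with $\phi$ consisting of the $\xi_i$ and the coordinates of the Gaussian noise in the basis $(e_i)$. The matrix $\Sigma$ is the posterior covariance of a Gaussian linear model. Its diagonal entry for $\xi_k$ is
$$
\Big(\frac{\pi^2}{|\Theta[k]|^2}+F\Big)^{-1},\qquad F=e_k^{\mathsf T}(K'+R)^{-1}e_k, \tag{16}
$$
where
$$
K'=\sum_{i\ne k}\frac{|\Theta[i]|^2}{\pi^2}e_ie_i^{\mathsf T}+\sum_i(S[i]+\eta)\,e_ie_i^{\mathsf T}.
$$
Since $K'\succeq S[k]e_ke_k^{\mathsf T}$, we always have $F\le1/S[k]$.

The variables $T_n=1-2|u[n]|$ are i.i.d. uniform on $[0,1]$, and $R_{nn}\ge(T_n/4)^2$. Daniels' theorem [19] states that their order statistics satisfy $T_{(j)}\ge tj/N$ for all $j$ with probability $1-t$, for $0<t<1$. Let $\mathcal A$ be this event for $t=1/2$. It is independent of the ordering of the $T_n$, and on it $R\succeq R_0$. We claim that
$$
\mathbb E[F\mid\mathcal A]\le C\log N/\tau^2. \tag{17}
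$$

If $d<4$, then on $\mathcal A$ we have $F\le e_k^{\mathsf T}R_0^{-1}e_k\le CN=Cd/\tau^2$, which proves (17).

If $d\ge4$, let
$$
K=\sum_{i\notin\{k,N-k\}}\frac{P[i]}{P[i]+\tau^2}\,e_ie_i^{\mathsf T}.
$$
This matrix is circulant, so its diagonal is constant. It satisfies $0\preceq K\preceq I$, and its trace $s$ satisfies $2\le d/2\le s\le d$. Also,
$$
K'\succeq\frac{\tau^2}{\pi^2}K\succeq\frac{c_0s}NK .
$$
Lemma 3 now gives (17), because $N/s\le2/\tau^2$.

Finally, Lemma 2, (16) and Jensen's inequality on $\mathcal A$ yield
$$
\mathbb E(\widehat\xi_k-\xi_k)^2\ge\frac18\left(\frac{\pi^2}{|\Theta[k]|^2}+\min\Big\{\frac1{S[k]},\frac{C\log N}{\tau^2}\Big\}\right)^{-1},
$$
which implies (15). ∎

## Appendix C: Proof of Theorem 4

**Converse.** Write $f=e^{-V}$ on $[-\frac12,\frac12]$. In Lemma 2, replace $\operatorname{div}G$ by $\operatorname{div}G-\sum_nV'(u[n])G_n$. Then (10) still holds. The same integration by parts, now against the density of $u$, adds the term $\mathbb E\sum_nV''(u[n])G_n^2$ to the right side of (11). Since $\varrho\ge1$, Lemma 2 holds with $4+\|V''\|_\infty$ in place of $4$.

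Next, $\Pr(T_n\le t)\le\|f\|_\infty t$. Applying Daniels' theorem after the probability integral transform gives $R\succeq R_0/\|f\|_\infty^2$ on an event of probability $1/2$, independent of the ordering. This multiplies (17) by at most $\|f\|_\infty^2$. The rest of Appendix B is unchanged.

**Achievability.** We replace rounding by a bounded function $\psi$ that vanishes on $[-\frac12,\frac12]$ and satisfies
$$
\mathbb E\,\psi(u[n]+\Delta)=\Delta,\qquad|\Delta|\le2B_0 .
$$

For $t\ge0$, put $\psi_+(t)=\psi(\frac12+t)$ and $f_+(t)=f(\frac12-t)$. For $\Delta>0$, the requirement reads $(\psi_+*f_+)(\Delta)=\Delta$, with convolution on $[0,\infty)$. The distributional derivative of $f_+$ is $f(\frac12)\delta_0+\mu$, where $\mu$ is a finite signed measure on $(0,1]$. It therefore suffices to solve
$$
f(\tfrac12)\,\psi_++\mu*\psi_+=1\quad\text{on }[0,2B_0].
$$
For large $\kappa$ we have $\int e^{-\kappa t}\,\mathrm d|\mu|(t)<f(\frac12)$. So the Neumann series converges in the norm $\sup_te^{-\kappa t}|\psi_+(t)|$ and gives a bounded solution. The negative half-line is treated in the same way, using the other edge.

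Start each pass from $p_0=0$, and clip all predictions to $[-B_0,B_0]$. Clipping does not increase their error. Use $q=\psi(y[n]-p)$, and set
$$
a_0=\max\{1,\ \|\psi\|_\infty+2B_0,\ \|\psi\|_\infty^2\|f\|_\infty\}.
$$
The event $|y[n]-p|>\frac12$ has probability $\gamma_0\le\|f\|_\infty|\Delta|$, and $\operatorname{Var}q\le\|\psi\|_\infty^2\gamma_0$. When this event occurs, declare a surprise with probability $1/(a_0\|f\|_\infty)$, independently of everything else. The surprise probability $\gamma$ then satisfies
$$
|q-\Delta|\le a_0,\qquad\operatorname{Var}(q/a_0)\le\gamma\le|\Delta|/a_0 .
$$

These relations and $\mathbb Eq=\Delta$ are exactly (4), in units of $a_0$. Once the starting prediction is fixed, Lemma 1 and Appendix A use the noise law only through (4). Hence Theorem 2 holds with $a=a_0$. By (3), the corresponding noise level is at most $a_0^2\tau^2$, which proves the claim. ∎
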